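# Registering Once: The Price of Rank-Oblivious Transport Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport clustering (Schmidt, Halmos and Raphael, 2026) approximates low-rank optimal transport by matching two datasets and then clustering the matched pairs. The matching, or *registration*, is the Monge map, so one registration serves every rank. It loses a factor of at most $2$ for metrics of negative type, $2+\sqrt2$ for kernel costs, and $3$ for general metrics. We determine how far any registration chosen before the rank can improve these factors. With randomization and unlimited computation, the best factor is exactly $e/(e-1)\approx1.582$ for metrics of negative type and exactly $3/(2-2e^{-3/2})\approx1.931$ for general metrics. For kernel costs it lies between $1.734$ and $1.75$. The metric lower bounds persist for soft registrations and for any constant factor more clusters. We also show that the exact factor of the Monge map for general metrics is $5/2$. Finally, for negative-type and kernel costs, a list of $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ registrations is necessary and sufficient to reach $1+\epsilon$ at every rank.

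## 1 Introduction

Optimal transport (OT) compares two datasets through the cheapest coupling between them. Low-rank OT requires this coupling to pass through $K$ latent components, so that it clusters the datasets while aligning them (Forrow et al., 2019; Scetbon et al., 2021). The problem contains $K$-means and is NP-hard (Scetbon & Cuturi, 2022). Most solvers therefore optimize it locally (Halmos et al., 2024; Jawanpuria & Mishra, 2026).

Schmidt et al. (2026) separated alignment from clustering. Their method, transport clustering, fixes a bijection between the datasets and solves a generalized $K$-means problem on the resulting pairs. For each $K$, some bijection makes this reduction lossless. They proved that the Monge map, which ignores $K$, loses only a constant factor. One can thus register the data once and explore every rank by clustering alone.

Their lower bounds are $2$ for the Euclidean cost and $3$ for its square. Both concern only the Monge map, with prescribed cluster sizes. They leave open whether the loss comes from that particular map or from registering once.

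Related questions have been studied for clustering a single dataset. Incremental medians (Mettu & Plaxton, 2003; Chrobak et al., 2006) and the price of hierarchy (Arutyunova & Röglin, 2022) concern nested solutions that are good for every $K$. Gupta et al. (2023) study short lists of solutions that serve many objectives. In our setting the clusterings need not be nested, and only the matching is shared. Matching before clustering also underlies the fairlet method for fair clustering (Chierichetti et al., 2017). For fair $K$-means with a given $K$, Cheng et al. (2026) determine the polynomial-time approximation threshold in fixed dimension. We know of no earlier lower bound that applies to all registrations for low-rank OT.

**Contributions.** We determine the best factor attainable by a random registration that does not depend on the rank. The answer is exact for both classes of metrics and within one percent for kernel costs.

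| Cost | Monge guarantee of Schmidt et al. | Best rank-oblivious factor |
|---|---|---|
| Metrics of negative type | $2$ | $e/(e-1)\approx1.582$ |
| Kernel costs | $2+\sqrt2$ | between $1.734$ and $1.75$ |
| General metrics | $3$ | $3/(2-2e^{-3/2})\approx1.931$ |

The metric lower bounds come from one construction, in which many co-clusterings at different scales cross one another in a graph of large girth. The same construction gives the exact factor of the Monge map for general metrics, and lower bounds for lists of registrations. The upper bounds in the last column use optimal low-rank solutions. They show that the lower bounds are tight or nearly so, and they are not polynomial-time algorithms.

## 2 Background

An *instance* consists of two datasets $X,Y$ of $n$ points each and a cost $c\ge0$. Points are labelled, so $X$ and $Y$ are disjoint even when locations coincide. For probability measures $\mu,\nu$ we write $c(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)c(x,y)$.

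**Low-rank Optimal Transport.** We use the hard formulation of Schmidt et al. (2026). A *co-clustering* $\mathcal A=\{(X_k,Y_k)\}$ consists of partitions of $X$ and $Y$ with $|X_k|=|Y_k|=n_k\ge1$. Its cost is
$$J(\mathcal A)=\frac1n\sum_k\frac1{n_k}\sum_{x\in X_k}\sum_{y\in Y_k}c(x,y).$$
Let $\mathrm{OPT}(K)$ be the least cost of a co-clustering with at most $K$ parts.

**Registration.** A *registration* is a bijection $\sigma:X\to Y$. Its transport cost is $M_\sigma=\frac1n\sum_xc(x,\sigma x)$, and a *Monge map* attains $M=\min_\sigma M_\sigma$. We call $\sigma$ and $\mathcal A$ *compatible* if $\sigma(X_k)=Y_k$ for all $k$. The optimal value of the clustering step is
$$\mathrm{TC}_\sigma(K)=\min\{J(\mathcal A):\mathcal A\text{ is compatible with }\sigma\text{ and has at most }K\text{ parts}\}.$$
A uniformly random registration compatible with $\mathcal A$ satisfies
$$\mathbb E\,M_\sigma=J(\mathcal A).\tag{1}$$
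In particular, $M=\mathrm{OPT}(n)\le\mathrm{OPT}(K)$.

**Classes of Costs.** A *kernel cost* has the form $\|\phi(x)-\phi(y)\|_2^2$. A metric has *negative type* if $\sum_{i,j}\alpha_i\alpha_jc(z_i,z_j)\le0$ whenever $\sum_i\alpha_i=0$. The $\ell_1$ metric has negative type, and every finite metric of negative type is a kernel cost.

Put $\gamma=M/\mathrm{OPT}(K)$. For a Monge map $\sigma$, Theorem 4.1 of Schmidt et al. (2026) bounds $\mathrm{TC}_\sigma(K)/\mathrm{OPT}(K)$ by $1+\gamma$ for negative type and by $1+\gamma+\sqrt{2\gamma}$ for kernel costs. For general metrics their bound is $1+\gamma$ plus an asymmetry coefficient in $[0,1]$, hence $2+\gamma$ in the worst case.

## 3 Rank-Oblivious Registration

We allow the registration to depend on the instance in any way, but require it to serve all ranks.

**Definition 3.1.** The *price of oblivious registration* for a class of costs is the infimum of all $\rho$ such that every instance in the class admits a random registration $\sigma$ with
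$$\mathbb E\,\mathrm{TC}_\sigma(K)\le\rho\cdot\mathrm{OPT}(K)\qquad\text{for all }K\in[n].$$

The guarantees for the Monge map are upper bounds on this price. Our question is the following.

> *How much must be lost by fixing the registration before the rank is known?*

To treat the two metric classes together, set
$$\beta=\begin{cases}1&\text{for metrics of negative type},\\ 3/2&\text{for general metrics},\end{cases}\qquad\qquad \rho_\beta=\frac{\beta}{1-e^{-\beta}}.$$

Suppose we register according to an optimal co-clustering of cost $\tau$. At higher ranks that co-clustering remains available and costs $\tau$. At a lower rank with optimum $s>\tau$, we show that the cost is at most $\tau+\beta s$. Choosing $\tau$ without knowing $s$ resembles the ski-rental problem, whose randomized competitive ratio is also $e/(e-1)$ (Karlin et al., 1994). This suggests a random threshold.

> **Algorithm 1: Threshold Registration**
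>
> 1. Draw $\xi\in[1,e^\beta]$ with density $\rho_\beta/(\beta\xi^2)$, and set $\tau=\xi M$.
> 2. Let $K_\tau$ be the least rank with $\mathrm{OPT}(K_\tau)\le\tau$. Take an optimal co-clustering of that rank.
> 3. Output a uniformly random registration compatible with it.

Our lower bounds hold in a more permissive model. Let $P$ be any coupling of the uniform measures on $X$ and $Y$. Define
$$\underline{\mathrm{TC}}_P(K)=\inf\Big\{\sum_{k=1}^K g_k\,c(\mu_k,\nu_k):\ P=\sum_{k=1}^K g_k\pi_k\Big\},\tag{2}$$
where $g_k\geq0$ and $\pi_k$ is a probability measure on $X\times Y$ with marginals $\mu_k,\nu_k$. Here both the registration and the clustering may split mass. If $P$ is induced by $\sigma$, then $\underline{\mathrm{TC}}_P\le\mathrm{TC}_\sigma$. The Kantorovich registration of Schmidt et al. (2026), with soft assignment matrix $Q$, is the special case $g_k\pi_k(x,y)=nQ_{xk}P(x,y)$.

## 4 Theoretical Results

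Proofs are given in Appendix A.

**The exact price for metrics.** Algorithm 1 is optimal, even among methods that use soft registrations and extra clusters.

**Theorem 4.1.** *The price of oblivious registration is $\rho_1=e/(e-1)$ for metrics of negative type and $\rho_{3/2}=3/(2-2e^{-3/2})$ for general metrics. More precisely:*

*(i) Algorithm 1 satisfies $\mathbb E\,\mathrm{TC}_\sigma(K)\le\rho_\beta\,\mathrm{OPT}(K)$ for all $K$.*

*(ii) For every integer $B\ge1$ and every $\epsilon>0$ there is an instance with $M>0$ on which every random coupling $P$ has a rank $K$ with*
$$\mathbb E\,\underline{\mathrm{TC}}_P(BK)\ge(\rho_\beta-\epsilon)\,\mathrm{OPT}(K).$$
*For $\beta=1$ the instance lies in $\ell_1$.*

The coefficient $3/2$ comes from letting some matched pairs follow their $X$ endpoint and others their $Y$ endpoint. The analysis of Schmidt et al. makes the same choice for all pairs. Mixing the two choices improves the guarantee of their reduction without changing it.

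**Proposition 4.2.** *For general metrics, every Monge map satisfies $\mathrm{TC}_\sigma(K)\le(\frac32+\gamma)\,\mathrm{OPT}(K)$. For every $\gamma_0\in(0,1)$ there is a sequence of instances and ranks along which $\gamma\to\gamma_0$ and the ratio of every Monge map tends to $\frac32+\gamma_0$.*

**Kernel costs.** Without the triangle inequality, a cross term appears between the displacement of the registration and the residuals of the co-clustering. Cheng et al. (2026) control a similar term in fair $K$-means by a quadratic regularizer at one value of $K$. We control it by a quadratic potential that runs across the ranks.

**Theorem 4.3.** *The price of oblivious registration for kernel costs is at most $7/4$ and at least $1792/1033>1.734$. The lower bound holds in $\mathbb R^2$, even for random couplings in the model (2). There is also an instance in $\mathbb R^2$ on which every single registration loses a factor of at least $169/72>2.34$ at some rank.*

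The three classes therefore have distinct prices. For kernel costs, a random bijection is strictly more powerful than a deterministic one.

**Lists of registrations.** One could also store several registrations and use the best one for each rank. Let $L(\epsilon)$ be the least $L$ such that every instance has registrations $\sigma_1,\dots,\sigma_L$ with $\min_i\mathrm{TC}_{\sigma_i}(K)\le(1+\epsilon)\mathrm{OPT}(K)$ for all $K$.

**Theorem 4.4.** *As $\epsilon\to0$, the quotient $L(\epsilon)/(\epsilon^{-1}\ln\epsilon^{-1})$ tends to $1$ for metrics of negative type, and lies between $1-o(1)$ and $2+o(1)$ for kernel costs. For general metrics, $L(\epsilon)=\infty$ whenever $\epsilon<1/2$.*

**Open questions.** We do not determine the exact price for kernel costs or the best factors for deterministic registrations. The instances in Theorem 4.1 are very large and high-dimensional, so the price may be smaller in fixed dimension. We also do not know whether the factors $\rho_\beta$ and $7/4$ can be attained by a registration computed in polynomial time.

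## Impact Statement

This work is mathematical and involves no data or deployed systems.

## A Appendix

### A.1 Approximation guarantees for metrics

**Lemma A.1.** *For a metric cost, every registration satisfies $\mathrm{TC}_\sigma(K)\le M_\sigma+\beta\,\mathrm{OPT}(K)$.*

*Proof.* Let $\{(X_k,Y_k)\}$ be optimal. Form a directed multigraph on its parts, with one arc for each pair $(x,\sigma x)$, from the part containing $x$ to the part containing $\sigma x$. Vertex $k$ has in-degree and out-degree $n_k$. The arcs therefore decompose into simple directed cycles, loops included.

Toss an independent fair coin for each cycle. On heads, every pair on the cycle takes its $X$ endpoint as its *anchor*. On tails, every pair takes its $Y$ endpoint. Assign each pair to the part containing its anchor. The resulting co-clustering $\mathcal A'$ is compatible with $\sigma$.

Exactly $n_k$ cycles visit $k$. The $i$-th leaves through a point $x_i\in X_k$ and enters through a point $y_i\in Y_k$. It contributes exactly one pair to part $k$, whose anchor $z_i$ is uniform on $\{x_i,y_i\}$. These $n_k$ anchors are independent.

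For pairs $(x,y),(x',y')$ with anchors $z,z'$, we have
$$c(x,y')\le c(x,z)+c(z,z')+c(z',y'),\qquad c(x,z)+c(z,y)=c(x,y).$$
Summing within parts gives
$$J(\mathcal A')\le M_\sigma+\frac1n\sum_k\frac1{n_k}\sum_{i\ne i'}c(z_i,z_{i'}).$$

Let $S_{XX},S_{YY},S_{XY}$ be the sums of $c$ over $X_k^2$, $Y_k^2$ and $X_k\times Y_k$. By independence, the inner sum has expectation at most $\frac14(S_{XX}+S_{YY}+2S_{XY})$. Averaging the triangle inequality gives $S_{XX},S_{YY}\le2S_{XY}$. For negative type, coefficients $+1$ on $X_k$ and $-1$ on $Y_k$ give $S_{XX}+S_{YY}\le2S_{XY}$. In both cases the expectation is at most $\beta S_{XY}$. ∎

*Proof of Theorem 4.1(i).* Let $s=\mathrm{OPT}(K)$ and condition on $\tau$. If $s\le\tau$, then $K\ge K_\tau$, so $\mathrm{TC}_\sigma(K)\le\tau$. Otherwise (1) and Lemma A.1 bound the conditional expectation by $\tau+\beta s$.

If $M=0$, this gives the bound $\beta s\le\rho_\beta s$. If $M>0$, then $\mathbb E\tau=\rho_\beta M$ and $\Pr[\tau<s]\le\frac{\rho_\beta}{\beta}(1-M/s)$. Hence
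$$\mathbb E\,\mathrm{TC}_\sigma(K)\le\rho_\beta M+\rho_\beta(s-M)=\rho_\beta s.\qquad∎$$

### A.2 Approximation guarantee for kernel costs

Identify points with their feature vectors. For vector-valued functions on $X\sqcup Y$, use the inner product $\langle f,g\rangle=\frac1n\sum_zf(z)\cdot g(z)$. Given a co-clustering $\mathcal A$ with means $\bar x_k,\bar y_k$, define for $x\in X_k$ and $y\in Y_k$
$$r(x)=x-\bar x_k,\qquad r(y)=y-\bar y_k,\qquad\delta(x)=\bar y_k-\bar x_k=-\delta(y).$$
Then $\langle r,\delta\rangle=0$ and $J(\mathcal A)=\|r\|^2+\frac12\|\delta\|^2$.

For a registration, put $D_\sigma(x)=\sigma x-x$ and $D_\sigma(y)=\sigma^{-1}y-y$. A uniformly random registration compatible with $\mathcal A$ has $\mathbb E D_\sigma=\delta-r$.

The next lemma uses the two co-clusterings considered by Schmidt et al., but keeps the cross term.

**Lemma A.2.** *If $\mathcal A$ has at most $K$ parts, every registration satisfies $\mathrm{TC}_\sigma(K)\le M_\sigma+\|r\|^2+\langle r,D_\sigma\rangle$.*

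*Proof.* Expand the squares and use that $r$ sums to zero on each $X_k$. This gives
$$J(\{(X_k,\sigma X_k)\})-M_\sigma=\frac2n\sum_{x\in X}r(x)\cdot\sigma x=\frac2n\sum_{x\in X}r(x)\cdot\big(r(x)+D_\sigma(x)\big).$$
The same identity holds for $\{(\sigma^{-1}Y_k,Y_k)\}$, with the last sum taken over $Y$. Average the two. ∎

We also need a probability density and an accompanying potential.

**Lemma A.3.** *Let $\rho=7/4$. There are a probability density $w$ on $[0,1)$, with distribution function $W$, and a continuous, piecewise smooth function $\Phi$ such that $\Phi(0)=0$, $\Phi(u)=O(1/(1-u))$, and, away from two points,*
$$\Phi'>0,\qquad w^2\le(\rho-w)\Phi',\qquad(\Phi-w)^2\le2(\rho-w-W)\Phi'.\tag{3}$$

*Proof.* Write $G=\rho-w-W$. We define the functions on three intervals.

*First interval.* On $[0,\frac12)$ take $w=\frac76$ and $\Phi=\frac73u$. Then $w^2=(\rho-w)\Phi'$, and
$$(\Phi-w)^2=\tfrac{49}9(\tfrac12-u)^2\le\tfrac{49}9(\tfrac12-u)=2G\Phi'.$$

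*Second interval.* On $[\frac12,\frac23)$ put $z=u-\frac12$, and take $w=\frac{12}{11}(1-z)$ and $\Phi=\frac76+\frac{11}6z$. Then $w^2\le\frac{144}{121}<\frac{29}{24}\le(\rho-w)\Phi'$. Here $G=\frac5{66}+\frac6{11}z^2$, so the last condition in (3) reads
$$\Big(\frac{5+193z}{66}\Big)^2\le\frac5{18}+2z^2.$$
The left side minus the right side is convex. It is negative at $z=0$, and also at $z=\frac16$ because $(223/396)^2<1/3$. At the end of this interval, $W=\frac34$ and $\Phi=\frac{53}{36}$.

*Third interval.* On $[\frac23,1)$ put $z=1-u$, and take
$$w=\frac58+\frac34z,\qquad\Phi=w+\frac{11-13z^2}{48z}.$$
Then $\Phi(\frac23)=\frac{53}{36}$ and $W=1-\frac58z-\frac38z^2$, so $w$ has total mass one. Moreover,
$$\Phi'=\frac{11-23z^2}{48z^2}\ge\frac{19}{12},\qquad G=\frac{1-z+3z^2}{8}\ge\frac{11}{96}.$$
The middle condition in (3) follows from $w\le\frac78$. The last follows from $(11-13z^2)^2\le11(11-23z^2)$, which is equivalent to $169z^2\le33$. ∎

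*Proof of Theorem 4.3 (Upper Bound).* Let $\rho=7/4$. By the minimax theorem for finite games, it suffices to find, for each probability vector $\theta$ on $[n]$, a random registration with
$$\mathbb E\sum_K\theta_K\mathrm{TC}_\sigma(K)\le\rho\sum_K\theta_K\mathrm{OPT}(K).$$

Let $K(u)$ be the nonincreasing step function on $[0,1)$ that takes the value $K$ on an interval of length $\theta_K$. Fix an optimal co-clustering for each rank. Let $t(u),r(u),\delta(u)$ be the cost and the two vectors of the one at rank $K(u)$. Let $\sigma_u$ be a uniformly random registration compatible with it, and set $R(u)=\int_u^1r(s)\,ds$.

For $s\le u$ we have $\mathrm{TC}_{\sigma_u}(K(s))\le t(u)$. For $s>u$ we apply Lemma A.2 and (1). Together these give
$$\mathbb E\sum_K\theta_K\mathrm{TC}_{\sigma_u}(K)\le A(u):=t(u)+\int_u^1\|r(s)\|^2ds+\langle R(u),\delta(u)-r(u)\rangle.$$

Draw $u$ with density $w$. The function $\frac12\Phi\|R\|^2$ vanishes at both ends of $[0,1]$, since $\|R(u)\|=O(1-u)$. Its derivative $\frac12\Phi'\|R\|^2-\Phi\langle R,r\rangle$ therefore integrates to zero. Subtracting this derivative and applying Fubini's theorem,
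$$\int_0^1wA=\int_0^1\Big[wt+W\|r\|^2+w\langle R,\delta\rangle+(\Phi-w)\langle R,r\rangle-\tfrac12\Phi'\|R\|^2\Big].\tag{4}$$

Let $R_\delta,R_r$ be the projections of $R(u)$ onto the spans of $\delta(u)$ and $r(u)$. These spans are orthogonal, so $\|R_\delta\|^2+\|R_r\|^2\le\|R\|^2$. By Young's inequality and (3),
$$w\langle R,\delta\rangle\le\tfrac12\Phi'\|R_\delta\|^2+\tfrac12(\rho-w)\|\delta\|^2,$$
$$(\Phi-w)\langle R,r\rangle\le\tfrac12\Phi'\|R_r\|^2+(\rho-w-W)\|r\|^2.$$
The integrand in (4) is thus at most $wt+(\rho-w)t=\rho t$. Since $\int_0^1t=\sum_K\theta_K\mathrm{OPT}(K)$, the proof is complete. ∎

### A.3 Lower bounds for Theorem 4.1 and Proposition 4.2

Fix $\beta\in\{1,\frac32\}$, an integer $m\ge2$, and scales $1\le t_1<\dots<t_m$. A *word* $\omega$ is a nonempty finite sequence of letters from $[m]$. Let $t(\omega)$ be the sum of $t_i$ over its letters $i$, and let $N_j(\omega)$ count its letters that are at least $j$. Define
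$$f_j(\omega)=\begin{cases}t(\omega)+\beta t_j&\text{if }N_j(\omega)=0,\\ t(\omega)&\text{if }N_j(\omega)=1,\\ \frac12\big(t(\omega)+t_j\big)&\text{if }N_j(\omega)\ge2.\end{cases}$$
The following proposition reduces the lower bounds to inequalities about words.

**Proposition A.4.** *For every integer $B\ge1$ and every $\epsilon\in(0,1)$ there are a metric instance, ranks $K_1,\dots,K_m$, and a word $\omega(x,y)$ for each $(x,y)\in X\times Y$, such that for all $j$ and all couplings $P$,*
$$\mathrm{OPT}(K_j)\le t_j,\qquad\underline{\mathrm{TC}}_P(BK_j)\ge\mathbb E_{(x,y)\sim P}\,f_j(\omega(x,y))-\epsilon.$$
*Moreover, $M=t_1$, and every pair of a Monge map has the one-letter word $(1)$. For $\beta=1$ the instance lies in $\ell_1$.*

**Parameters.** Put $F=7t_m$, $\eta=\epsilon/(8F)$ and $\Lambda=\lceil3F/\eta\rceil$. Starting from $q_0=m$, define successively
$$E_j=\eta^{-1}(4\Lambda+1)(2q_{j-1})^{4\Lambda+1},\qquad q_j=\lceil2FBE_j/\epsilon\rceil.$$
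The sequence $q_j$ is increasing.

**The graph.** Begin with the grid $\prod_{j=1}^m[2q_j]$. Colour its *points* $X$ or $Y$ by the parity of their coordinate sum. For every axis-parallel line in direction $j$, add a *hub of level $j$*, joined to each point on the line by an edge of length $t_j/2$. This graph has two local properties:

- each point is adjacent to exactly one hub of each level;
- each hub of level $j$ is adjacent to exactly $q_j$ points of each colour.

Chrobak et al. (2006) also use a product set with one family of centres per scale. Here we must additionally remove short cycles while staying in $\ell_1$. For this we use the $\mathbb Z/2$-homology covers of Arzhantseva et al. (2012); see also Ostrovskii (2012). We include the short arguments.

The *lift* of a graph $(V,E)$ is a connected component of the graph on $V\times\mathbb F_2^E$ with edges $(u,z)\sim(v,z+\mathbf 1_{uv})$ for $uv\in E$. It inherits colours, levels, edge lengths $\ell_e$, and both local properties.

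A cycle in the lift projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of such a walk contain a cycle. Lifting therefore at least doubles the length of the shortest cycle.

Lift repeatedly to obtain a graph $G'$ whose cycles all have length greater than $8\Lambda$. Let $G$ be the lift of $G'$, with path metric $d$. The datasets $X,Y$ are the two colour classes of points of $G$. Let $K_j=n/q_j$ be the number of hubs of level $j$.

**The cost for $\beta=1$.** Map the vertex $(u,z)$ of $G$ to $(\ell_ez_e)_{e\in E(G')}$, reading $z_e$ as $0$ or $1$. Let $c$ be the $\ell_1$ distance between images. Clearly $c\le d$.

Suppose $c((u,z),(u',z'))\le8\Lambda$. The support of $z+z'$ has this total length, so it is a forest in $G'$. As $G$ is connected, the odd-degree vertices of this forest are exactly $u$ and $u'$, or there are none if $u=u'$. The forest is therefore a path from $u$ to $u'$, possibly empty. Its lift joins the two vertices. Thus $c=d$ whenever $c\le8\Lambda$.

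**The cost for $\beta=3/2$.** Join $x\in X$ to $y\in Y$ by an edge of length $t_j$ whenever they share a hub of level $j$. Let $c$ be the resulting path metric on $X\sqcup Y$. Then $d\le c\le2d$.

Suppose $d(x,y)\le2\Lambda$, and the geodesic in $G$ contains a hub $h$ of level $i$ whose two neighbours on the geodesic have the same colour. Then
$$c(x,y)\ge d(x,y)+t_i.\tag{5}$$
Indeed, a shortest $c$-path traces a walk in $G$ of length at most $4\Lambda$. The union of this walk and the geodesic is too short to contain a cycle, so the walk uses every edge of the geodesic. Each passage through a hub changes colour, so the walk passes through $h$ at least twice.

**Words.** If $d(x,y)\le5t_m$, let $\omega(x,y)$ list the levels of the hubs on the unique geodesic, so that $t(\omega(x,y))=d(x,y)$. Otherwise set $\omega(x,y)=(1)$. Write $f_j(x,y)=f_j(\omega(x,y))$, and note that $0\le f_j(x,y)\le F$.

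Replacing a long word by $(1)$ only lowers $f_j$. Indeed, $t(\omega)>5t_m$ implies $f_j(\omega)>\frac52t_m\ge f_j((1))$.

The hubs of level $j$ define a co-clustering of cost at most $t_j$, so $\mathrm{OPT}(K_j)\le t_j$. Every pair in $X\times Y$ costs at least $t_1$, with equality exactly when it shares a hub of level $1$. This proves the assertions about Monge maps.

It remains to bound $\underline{\mathrm{TC}}_P$. We first consider one cluster inside a ball. Let $T$ be the subgraph of $G$ induced by a $d$-ball of radius $\Lambda$. By the bound on cycle lengths, $T$ is a tree. Its paths are the unique geodesics between their endpoints and have at most $4\Lambda$ edges. For both costs, $c\ge d$ on the points of $T$.

**Lemma A.5.** *Let $\pi$ be a probability measure on $(X\cap T)\times(Y\cap T)$ with marginals $\mu,\nu$. For each $j$ there is a set $S$ of at most $E_j$ points such that*
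$$c(\mu,\nu)\ge(1-2\eta)\sum_{x,y\notin S}\pi(x,y)f_j(x,y).$$

*Proof.* Let $\lambda=(\mu+\nu)/2$. Root $T$ at a weighted centroid $o$, so that every component of $T-o$ has $\lambda$-mass at most $1/2$. Call these components *branches*.

A vertex is *heavy* if its subtree has $\lambda$-mass greater than $\eta$. An edge is heavy if its lower endpoint is heavy, and is *light* otherwise. The root is heavy, as is every ancestor of a heavy vertex. Each depth has at most $1/\eta$ heavy vertices, so there are at most $(4\Lambda+1)/\eta$ in all.

*The exceptional set.* Follow the path from a point $z$ towards the root, up to and including the first heavy vertex. Put $z$ in $S$ if this segment contains no hub of level at least $j$. Deleting all such hubs from $G$ leaves maximum degree at most $2q_{j-1}$. In the remaining graph, each point of $S$ is within $4\Lambda$ edges of a heavy vertex. Hence $|S|\le E_j$.

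For $z\notin S$, let $h(z)$ be the first hub of level at least $j$ above $z$. All edges from $z$ to $h(z)$ are light. The last of them, $e(z)$, has length at least $t_j/2$.

*Charging the pairs.* Let $\mu_e,\nu_e,\lambda_e$ be the masses below an edge $e$. Since $2\mu_e\nu_e\le(\mu_e+\nu_e)\lambda_e$,
$$d(\mu,\nu)=\sum_e\ell_e(\mu_e+\nu_e-2\mu_e\nu_e)\ge\sum_e\ell_e(1-\lambda_e)(\mu_e+\nu_e).$$
Let $d'$ be the metric on $T$ obtained by halving the length of each heavy edge. Put $\chi(x,y)=d'(x,o)+d'(y,o)$. We have $\lambda_e\le\eta$ on light edges and $\lambda_e\le1/2$ on all edges. Therefore
$$d(\mu,\nu)\ge(1-\eta)\,\mathbb E_\pi\chi.\tag{6}$$

Fix $x,y\notin S$. Let $v$ be their lowest common ancestor, and let $\omega$ list the levels of the hubs on the path between them.

**Case 1** ($N_j(\omega)\ge2$). Every edge counts for at least half its length, and $e(x),e(y)$ count in full. Thus
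$$\chi(x,y)\ge\tfrac12\big(d(x,o)+d(y,o)\big)+\tfrac12t_j\ge f_j(\omega).$$

**Case 2** ($N_j(\omega)=1$). Suppose the path has a heavy edge, say between $x$ and $v$. Then $h(x)$ lies strictly below $v$ on the side of $x$. Since $v$ is heavy, $h(y)$ lies between $y$ and $v$, possibly at $v$. These are two distinct hubs of level at least $j$ on the path, a contradiction. So the whole path is light, and $\chi(x,y)\ge t(\omega)=f_j(\omega)$.

**Case 3** ($N_j(\omega)=0$). Now $h(x)=h(y)=:h$ lies strictly above $v$. The whole path is light, and $\chi$ also counts the light edge $e(x)=e(y)$ twice. Hence $\chi(x,y)\ge t(\omega)+t_j$. If $h\ne o$, then $\chi$ counts the edge above $h$ twice as well, which adds at least $t_j/2$.

With (6), this proves the lemma for $\beta=1$. For $\beta=3/2$, the only shortfall is $t_j/2$ for the pairs in Case 3 with $h=o$. Call these pairs *central*, and let $p$ be their total mass. We may assume $p>0$, so that $o$ is a hub of level at least $j$.

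*The central pairs.* Give each branch the colour of its point adjacent to $o$. Let $\Theta$ be the probability that independent samples from $\mu$ and $\nu$ lie in distinct branches of the same colour. By (5),
$$c(\mu,\nu)\ge d(\mu,\nu)+t_j\Theta.$$
It suffices to show that $\Theta\ge(1-2\eta)p/2$.

Let $\mu_b,\nu_b,\lambda_b$ be the masses of branch $b$, omitting branches of zero mass. Put $\delta_b=(\mu_b-\nu_b)/2$. Since $o$ is a hub, $\sum_b\lambda_b=1$ and $\sum_b\delta_b=0$. Let $\alpha,\alpha'$ be the total $\mu$-mass and $\nu$-mass of the branches coloured $X$. Then $|\alpha-\alpha'|\le\sum_b|\delta_b|$. By Cauchy–Schwarz, the two branch colours agree with probability
$$\alpha\alpha'+(1-\alpha)(1-\alpha')\ge\frac12-\frac12(\alpha-\alpha')^2\ge\frac12-\frac12\sum_b\frac{\delta_b^2}{\lambda_b}=\sum_b\frac{\mu_b\nu_b}{2\lambda_b}.$$
Subtracting the probability $\sum_b\mu_b\nu_b$ that the branches coincide gives
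$$\Theta\ge\sum_b\frac{\mu_b\nu_b}{\lambda_b}\Big(\frac12-\lambda_b\Big)\ge\sum_b\min(\mu_b,\nu_b)\Big(\frac12-\lambda_b\Big).$$
Every term is nonnegative. Both endpoints of a central pair lie in one branch, and that branch has $\lambda_b\le\eta$ because $e(x)$ is light. So $\Theta\ge p(\frac12-\eta)$. ∎

*Proof of Proposition A.4.* We claim that every probability measure $\pi$ on $X\times Y$, with marginals $\mu,\nu$, admits a set $S$ of at most $E_j$ points with
$$c(\mu,\nu)\ge\mathbb E_\pi f_j-\epsilon/2-F\big(\mu(S)+\nu(S)\big).\tag{7}$$

If $c(\mu,\nu)\ge F$, take $S$ empty. Otherwise some point $x_0$ has $c(x_0,\nu)<F$. The triangle inequality then gives $c(x_0,\mu)<2F$. Let $U$ be the event that both endpoints of a pair are within $c$-distance $\Lambda$ of $x_0$. By Markov's inequality, $\pi(U)\ge1-3F/\Lambda\ge1-\eta$.

For either cost, the endpoints of pairs in $U$ lie in the $d$-ball of radius $\Lambda$ about $x_0$. Apply Lemma A.5 to $\pi$ conditioned on $U$, whose marginals we call $\mu',\nu'$. Then
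$$c(\mu,\nu)\ge\pi(U)^2c(\mu',\nu')\ge(1-3\eta)\,\mathbb E_\pi\big[f_j\mathbf 1_U\mathbf 1_{x,y\notin S}\big].$$
Since $f_j\le F$ and $4\eta F=\epsilon/2$, this proves (7).

Now let $P=\sum_{k\le BK_j}g_k\pi_k$, and let $S_k$ be the set that (7) provides for $\pi_k$. Each point has mass $1/n$ under $P$, so
$$\sum_kg_k\big(\mu_k(S_k)+\nu_k(S_k)\big)\le\frac{BK_jE_j}{n}=\frac{BE_j}{q_j}\le\frac{\epsilon}{2F}.$$
Summing (7) with weights $g_k$ finishes the proof. ∎

*Proof of Theorem 4.1(ii).* Take $t_j=e^{\beta j/m}$. We show that every word satisfies
$$\frac1m\sum_{j=1}^mf_j(\omega)\ge e^\beta.\tag{8}$$

Let $l\ge a$ be the two largest letters of $\omega$, counted with multiplicity. Set $a=0$ if $\omega$ has one letter, and put $u=a/m$. The definition of $f_j$ gives
$$\frac1m\sum_jf_j(\omega)\ge\Big(1-\frac u2\Big)t(\omega)+\frac\beta m\sum_{j>l}t_j.$$
The second term is at least $\beta\int_{l/m}^1e^{\beta s}ds=e^\beta-t_l$.

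If $a=0$, the first term equals $t_l$. If $a>0$, use the inequality $e^{2z}\le(1+z)/(1-z)$, valid on $[0,1)$, to obtain
$$\frac{t_l}{t_a}\le e^{\beta(1-u)}\le\frac{2-u}{u}.$$
Then $t(\omega)\ge t_l+t_a\ge t_l/(1-u/2)$, so the first term is again at least $t_l$. This proves (8).

Apply Proposition A.4 with error $1/m$. For every random coupling $P$,
$$\frac1m\sum_j\mathbb E\,\underline{\mathrm{TC}}_P(BK_j)\ge e^\beta-\frac1m,\qquad\frac1m\sum_j\mathrm{OPT}(K_j)\le e^{\beta/m}\,\frac{e^\beta-1}{\beta}.$$
At some rank $K_j$, the ratio is at least the quotient of these two bounds. That quotient tends to $\rho_\beta$ as $m\to\infty$. ∎

*Proof of Proposition 4.2.* The upper bound is Lemma A.1. For tightness, apply Proposition A.4 with $\beta=\frac32$, $m=2$, $t_1=1$ and $t_2=1/\gamma_0$. Then $M=1$, and every Monge map satisfies
$$1+\tfrac32t_2-\epsilon\le\mathrm{TC}_\sigma(K_2)\le1+\tfrac32\mathrm{OPT}(K_2)\le1+\tfrac32t_2.$$
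Let $\epsilon\to0$. ∎

### A.4 Lower bounds for Theorem 4.3

As in the examples of Schmidt et al., we pin the clusters with many coincident points. Take $(a,b)=(4,3)$ or $(13,12)$. Put $s=2a+b$ and $\Delta=(a+b)^2-a^2$. For both choices, $s^2\ge3\Delta$.

Let $v_0,\dots,v_3$ be the corners of $[0,s]^2$ in cyclic order, with indices modulo $4$. On the side from $v_k$ to $v_{k+1}$, place $x_k$ and $y_k$ at distances $a$ and $a+b$ from $v_k$. The dataset $X$ consists of the four points $x_k$ and $N$ copies of each corner. The dataset $Y$ consists of the four points $y_k$ and $N$ copies of each corner.

In this subsection we multiply all masses and objective values by $n$, so that each point has mass one. *Cell $k$* consists of $x_k$, $y_{k-1}$ and the copies of $v_k$. Matching $x_k$ to $y_k$ and each corner to itself gives the first bound below. Co-clustering by cells gives the second:
$$\mathrm{OPT}(n)\le4b^2,\qquad\mathrm{OPT}(4)\le8a^2.\tag{9}$$

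Call the four pairs $(x_k,y_k)$ *short*. Call a pair *local* if its endpoints share a cell. Let $\#(x,y)$ count the endpoints that are not corners, and define
$$\bar c(x,y)=\|x-y\|^2-a^2\#(x,y),$$
$$h(x,y)=\min_k\big(\|x-v_k\|^2+\|y-v_k\|^2\big)-a^2\#(x,y).$$
We use four facts.

**(F1)** We have $\bar c\ge0$ except on short pairs, where $\bar c=b^2-2a^2$. Indeed, every non-corner point is at distance at least $a$ from each corner. The squared distances from $x_k$ to the other three points $y_l$ are $2a^2$, $2(a+b)^2$ and $s^2$.

**(F2)** If $(x,y)$ and $(x',y')$ are local, then $\bar c(x,y')+\bar c(x',y)\ge0$. By (F1) and symmetry we may assume that $(x,y')$ is short. Then $x'$ and $y$ lie on opposite sides of the square, so $\bar c(x',y)\ge s^2-2a^2\ge2a^2$.

**(F3)** If $x$ is in cell $k$ and $y$ is in cell $k+i$, with $0\le i\le3$, then $h(x,y)\ge i\Delta$. To see this, compare the squared distance from a point to its own corner with that to another corner. The increase is at least $\Delta$ for an adjacent corner and at least $s^2$ for the opposite one. This handles $i\le2$. For $i=3$ we may rotate so that $x\in\{(s,0),(s,a)\}$ and $y\in\{(0,0),(0,a)\}$, and then $h=s^2$.

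**(F4)** Fix a constant $C$. Suppose that $\underline{\mathrm{TC}}_P(4)<C$, and that $0\le P'\le P$ has total mass at most $12$. Then, uniformly in $P$ and $P'$ as $N\to\infty$,
$$\underline{\mathrm{TC}}_P(4)\ge\sum_{x,y}P'(x,y)\big(h(x,y)+a^2\#(x,y)\big)-o(1).$$
For the proof, take any decomposition (2) of cost less than $C$. A cluster with means $\bar x,\bar y$ satisfies
$$c(\mu,\nu)=\mathbb E_\pi\big[\|x-\bar x\|^2+\|y-\bar y\|^2\big]+\|\bar x-\bar y\|^2.$$
For each corner, some cluster holds $X$-mass at least $N/4$ there. Both means of that cluster are then within $O(N^{-1/2})$ of the corner. For large $N$ these four clusters are distinct, so they are all the clusters. Each unit of mass on a pair therefore contributes at least $h+a^2\#-O(N^{-1/2})$. Keeping only the contribution of $P'$ proves the claim.

*Proof of Theorem 4.3 (Random Couplings).* Take $(a,b)=(4,3)$. Then $\Delta=33$, and short pairs have $\bar c=-23$. Let $h_0=h\cdot\mathbf 1_{\#\ge1}$. We claim that any two pairs $(x,y),(x',y')$ satisfy
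$$33\big[\bar c(x,y')+\bar c(x',y)\big]+23\big[h_0(x,y)+h_0(x',y')\big]\ge0.\tag{10}$$
There are three cases.

- If neither $(x,y')$ nor $(x',y)$ is short, every term is nonnegative.
- If exactly one is short, both original pairs have $\#\ge1$. If both are local, apply (F2). Otherwise one of them has $h_0\ge33$ by (F3), which suffices.
- If both are short, the original pairs are $(x_k,y_l)$ and $(x_l,y_k)$. Their offsets $i$ in (F3) sum to $2$ modulo $4$. So their values of $h_0$ sum to at least $66$.

Integrate (10) against $\pi_k\otimes\pi_k$ and sum over the clusters of any decomposition of $P$. There are eight non-corner points, and $8a^2=128$. We obtain
$$33\big(\underline{\mathrm{TC}}_P(n)-128\big)+23\sum_{x,y}P(x,y)h_0(x,y)\ge0.$$
If $\underline{\mathrm{TC}}_P(4)<312$, then (F4) with $P'=P\cdot\mathbf 1_{\#\ge1}$ gives $\underline{\mathrm{TC}}_P(4)\ge128+\sum Ph_0-o(1)$. Hence
$$33\,\underline{\mathrm{TC}}_P(n)+23\,\underline{\mathrm{TC}}_P(4)\ge7168-o(1).$$
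This also holds trivially if $\underline{\mathrm{TC}}_P(4)\ge312$. By (9), $33\,\mathrm{OPT}(n)+23\,\mathrm{OPT}(4)\le4132$. Taking expectations over $P$ and letting $N\to\infty$ gives the lower bound $7168/4132=1792/1033$. ∎

*Proof of Theorem 4.3 (Single Registrations).* Take $(a,b)=(13,12)$, so that $\Delta=456$. If every pair of $\sigma$ is local, then averaging (F2) within clusters gives
$$\mathrm{TC}_\sigma(n)\ge8a^2\ge\tfrac{169}{72}\,\mathrm{OPT}(n).$$

Otherwise, view the pairs of $\sigma$ as arcs between cells. Each cell has equal in-degree and out-degree, so some non-local pairs form a simple directed cycle of length at most four. Their offsets sum to a positive multiple of $4$. By (F3), their values of $h$ sum to at least $4\Delta$.

Apply (F4), with $C=8a^2+4\Delta$, to these pairs together with all pairs having $\#\ge1$. This gives $\mathrm{TC}_\sigma(4)\ge8a^2+4\Delta-o(1)=3176-o(1)$. Since $\mathrm{OPT}(4)\le1352$ and $3176/1352>169/72$, the claim follows for large $N$. ∎

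### A.5 Proof of Theorem 4.4

**Upper bounds.** Put $H=1/\epsilon$ for negative type and $H=8/\epsilon^2$ for kernel costs, where $\epsilon\le1$. By the guarantees recalled in Section 2, a Monge map is within $1+\epsilon$ at every rank with $\mathrm{OPT}(K)\ge HM$.

For each $i=0,\dots,\lceil\log_{1+\epsilon}H\rceil$, take the least rank whose optimum is at most $(1+\epsilon)^iM$. Add to the list a registration compatible with an optimal co-clustering of that rank. Any remaining rank $K$ is served by the least $i$ with $\mathrm{OPT}(K)\le(1+\epsilon)^iM$. The list has $(1+o(1))\epsilon^{-1}\ln H$ members.

**Lower bound for negative type and kernel costs.** Fix $\kappa\in(0,\frac1{20}]$ and put $\xi=(1+4\kappa)\epsilon$. Let $t_j=(1+\xi)^{j-1}$, and take $m$ maximal with $t_m\le\kappa/\epsilon$. For small $\epsilon$ we have $m\ge2$. Apply Proposition A.4 with $\beta=1$ and error $\kappa\epsilon$. The resulting instance belongs to both classes.

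The *excess* $f_j(\omega)-t_j$ is nonnegative, and it is at least $1/2$ unless $N_j(\omega)=1$. Let $j<k$. A word with excess below $1/2$ at level $k$ has $t(\omega)\ge t_k$. Its excess at level $j$ is therefore at least $\min(\frac12,t_k-t_j)\ge\xi t_j$.

Suppose one registration is within $1+\epsilon$ at both $K_j$ and $K_k$. Its mean excess at level $i\in\{j,k\}$ is at most $(1+\kappa)\epsilon t_i$. By Markov's inequality at level $k$, at most a fraction $2(1+\kappa)\kappa\le2.1\kappa$ of its pairs have excess at least $1/2$ there. Level $j$ then gives
$$(1-2.1\kappa)(1+4\kappa)\le1+\kappa,$$
which is false for $0<\kappa\le\frac1{20}$.

So each registration serves at most one of the ranks $K_j$, and
$$L(\epsilon)\ge m\ge\frac{\ln(\kappa/\epsilon)}{(1+4\kappa)\epsilon}.$$
Let $\epsilon\to0$ and then $\kappa\to0$.

**Lower bound for general metrics.** Fix $\epsilon<\frac12$, and choose $H\ge2$ with $\frac32-7/H>1+\epsilon$. For any $m\geq2$, apply Proposition A.4 with $\beta=\frac32$, $t_j=H^{j-1}$ and error $1/H$.

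If $\sigma$ is within $1+\epsilon$ at $K_j$, the mean of $f_j$ over its pairs is at most $2t_j$. Let $k>j$. Since $f_j(\omega)\ge t(\omega)/2$, at most a fraction $4t_j/t_k\le4/H$ of the pairs have a letter that is at least $k$. All other pairs have $f_k\ge\frac32t_k$. Hence
$$\mathrm{TC}_\sigma(K_k)\ge\big(\tfrac32-7/H\big)t_k>(1+\epsilon)\,\mathrm{OPT}(K_k).$$
Again each registration serves at most one of the $m$ ranks. Since $m$ is arbitrary, $L(\epsilon)=\infty$. ∎
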